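# Enhancing Linear Tabling with Term Profiles: The Well-Founded Semantics for Queries of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

SLTNF-resolution, like SLG-resolution, is designed for non-floundering queries whose subgoals and answers have bounded term size. We develop *PT-resolution*, which replaces both hypotheses by one weaker hypothesis, the *bounded-order property*. It is sound w.r.t. the well-founded semantics for every general logic program over a finite signature. It terminates exactly on the queries of bounded order, and then returns finite descriptions of their true, false and undefined instances.

These queries include all those on which SLG-resolution, with or without subgoal abstraction, terminates without floundering. They also include, with no restriction on negation, all queries in which no clause head compares two large terms and in which chains of large terms waiting to be read have bounded length. For linear clause heads and chains of length at most a fixed $k\ge1$, counting terms of every size, ground query evaluation is $k$-EXPTIME-complete. We also show that the correctness theorem for SLTNF-resolution fails as printed, and that its size bound has to count conditional answers.

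## 1 Introduction

The well-founded semantics [22] gives every general logic program a three-valued model. When function symbols are present this model is not computable in general. A procedural semantics is therefore measured by the class of queries that it answers in finite time.

Global SLS-resolution [17] is correct for non-floundering queries, but its trees may be infinite. Tabling makes them finite when only finitely many subgoals and answers arise. On this basis, SLG-resolution [3] terminates for programs with the *bounded-term-size property*. Shen, You and Yuan [19] proposed SLTNF-resolution to obtain the same guarantee with *linear* evaluation, which works depth-first on one stack, cuts loops, and recovers lost answers by iteration. Later, subgoal abstraction [16] allowed subgoals to grow, provided that the tables stay finite.

These methods share two limitations. (1) They stop at a non-ground negative subgoal. Constructive negation removes this obstacle, but its termination theorem for tabled evaluation [14] concerns function-free programs. (2) Their tables list atoms, so they cannot complete a subgoal that needs infinitely many answers.

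In this paper we address both limitations. A term of unbounded size is represented by a finite *profile*, which records the outcome of each way in which the term may later be read. This works when the *order* of the computation is bounded. The order is the greatest length of a chain in which one term is read while a second waits, the second is later read while a third waits, and so on. We call the resulting procedure PT-resolution, for *profile tabling*, and prove the following.

1. PT-resolution is always sound. It terminates, with complete answers, exactly on the queries of bounded order (Theorem 3.4).
2. Every finite, non-floundering SLG evaluation, with or without subgoal abstraction, yields order $0$ (Lemma 4.1 and Theorem 4.2). This covers non-floundering queries to bounded-term-size programs, when the bound counts conditional answers. Example 2.1 shows why it must count them.
3. Two conditions on the ground dependencies of a query imply bounded order (Theorem 4.3). They allow unbounded terms, floundering, infinite recursion through negation, and truth values that are settled only at transfinite stages.
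4. With linear heads and all chains of length at most a fixed $k\ge1$, ground query evaluation is $k$-EXPTIME-complete (Theorem 4.4).

PT-resolution fills its tables by linear evaluation. Our results concern termination and worst-case complexity, and we make no claim of practical efficiency.

Section 2 fixes notation and examines the hypothesis of [19]. Section 3 defines PT-resolution and proves it correct. Section 4 identifies queries of bounded order. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries and SLTNF-Resolution

A *program* $P$ is a finite set of clauses $A\leftarrow L_1,\dots,L_n$, where $A$ is an atom and the $L_i$ are literals. A *query* $Q$ is an atom. A head is *linear* if no variable occurs in it twice.

We fix a finite signature that contains a constant and all function symbols of $P$ and $Q$. Constants count as function symbols, and $\mathcal H$ is the set of ground terms. A *constraint* is a first-order formula whose only predicate is equality. A *regular formula* may also contain atoms $t\in L$, where $L$ is given by a finite tree automaton. Both are interpreted in $\mathcal H$.

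**Theorem 2.1 (Comon and Delor [5]).** *The truth of a closed regular formula is decidable.*

For a set $E$ of ground atoms, delete the ground clauses that contain some $\neg B$ with $B\in E$, and then erase all negative literals. Let $\Gamma(E)$ be the least model of the result. The *height* of an atom in $\Gamma(E)$ is the least height, at least $1$, of a proof of it. Put
$$T_0=\emptyset,\qquad U_\alpha=\Gamma(T_\alpha),\qquad T_{\alpha+1}=\Gamma(U_\alpha),$$
and take unions of the $T_\alpha$ at limit ordinals. The $T_\alpha$ increase to a set $T$ and the $U_\alpha$ decrease to a set $U\supseteq T$, with $U=\Gamma(T)$ and $T=\Gamma(U)$. In the well-founded model $WF(P)$, the atoms of $T$ are true, those outside $U$ are false, and the others are undefined [21].

We use four *signs*: $\mathsf t$, $\mathsf f$, and their *duals* $\bar{\mathsf t}$, $\bar{\mathsf f}$. The signed ground atoms $A^{\mathsf t},A^{\mathsf f},A^{\bar{\mathsf t}},A^{\bar{\mathsf f}}$ are *correct* when $A$ is, respectively, true, false, not true, and not false. Exactly one of a signed atom $a$ and its dual $\bar a$ is correct.

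For a negative literal, let $(\neg B)^{\mathsf t}=B^{\mathsf f}$ and $(\neg B)^{\mathsf f}=B^{\mathsf t}$. A set $I$ of signed atoms *supports*

- $A^{\mathsf t}$ if some ground clause with head $A$ has $L^{\mathsf t}\in I$ for every body literal $L$;
- $A^{\mathsf f}$ if every ground clause with head $A$ has $L^{\mathsf f}\in I$ for some body literal $L$.

Support for the other two signs is obtained by *weakening*, which replaces $\mathsf t$ by $\bar{\mathsf f}$ and $\mathsf f$ by $\bar{\mathsf t}$ throughout. These definitions give at once:

$$\text{if } I \text{ supports } a \text{ and } I' \text{ supports } \bar a, \text{ then } \bar b\in I' \text{ for some } b\in I. \tag{1}$$

An infinite sequence of signs is *admissible* if it lies in $\{\mathsf t,\mathsf f\}$ and contains $\mathsf t$ finitely often, or lies in $\{\bar{\mathsf t},\bar{\mathsf f}\}$ and contains $\bar{\mathsf t}$ infinitely often. A sequence and its dual are never both admissible. The next lemma is a form of the known justification and game characterizations of $WF(P)$ [6, 8].

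**Lemma 2.2.** *Each correct signed atom $a$ can be given a supporting set $J(a)$ of correct signed atoms, so that every infinite sequence with $a_{i+1}\in J(a_i)$ has admissible signs.*

**Proof:** Give a correct $A^{\mathsf t}$ the rank $(\alpha,h)$, where $\alpha$ is least with $A\in\Gamma(U_\alpha)$ and $h$ is the height of $A$ there. Give a correct $A^{\mathsf f}$ the rank $(\alpha,0)$, where $\alpha$ is least with $A\notin\Gamma(T_\alpha)$. Order ranks lexicographically. Let $J(A^{\mathsf t})$ consist of the signed atoms of smaller rank, and $J(A^{\mathsf f})$ of those of smaller or equal rank. They are supporting sets by the definition of $\Gamma$. Along a sequence the rank never rises, and it falls after every $\mathsf t$.

Let $J(A^{\bar{\mathsf t}})$ consist of all correct atoms signed $\bar{\mathsf t}$ or $\bar{\mathsf f}$. Let $J(A^{\bar{\mathsf f}})$ consist of all correct $B^{\bar{\mathsf t}}$ and all $B^{\bar{\mathsf f}}$ with $B$ of smaller height than $A$ in $\Gamma(T)$. They are supporting sets because $T=\Gamma(U)$ and $U=\Gamma(T)$. The heights exclude an infinite run of $\bar{\mathsf f}$. $\Box$

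The main result of [19] (Theorems 3.3 and 3.4 there) states that SLTNF-resolution terminates and is sound and complete for non-floundering queries to bounded-term-size programs. The size bound refers to the subgoals and tabled answers of SLTNF-trees. Answers that depend on an undefined literal are not tabled, and this has two consequences.

**Example 2.1.** Use the leftmost computation rule on the following program.

$$\begin{array}{lll}
r\leftarrow\neg q. & q\leftarrow p(X),\mathit{halt}(X). & v\leftarrow\neg v.\\
p(a)\leftarrow\neg v.\quad & p(Y)\leftarrow p(X),\mathit{step}(X,Y).\quad & \mathit{step}(a,b).\quad \mathit{halt}(b).
\end{array}$$

The atoms $p(a),p(b),q,r$ are undefined. The SLTNF-tree for $q$ has two branches. One reaches $\leftarrow \mathit{halt}(a),u^*$, where $u^*$ marks the undefined literal, and fails. The other ends in a loop leaf. No sub-derivation for $p(X)$ is successful. So case 3(d)iii of Definition 3.1 in [19] makes $\neg q$ succeed, and $r$ is wrongly reported true.

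Now let the facts for $\mathit{step}$ and $\mathit{halt}$ describe a deterministic two-counter machine with initial configuration $a$. The SLTNF-trees stay bounded, because $p$ never gets a tabled answer. Yet $r$ is true exactly when the machine does not halt. Hence no algorithm can meet the conclusion of the theorem if only these trees are required to be bounded.

We therefore read *bounded-term-size* as in [3], where the bound covers all atoms of the evaluation, including conditional answers.

## 3 PT-Resolution

We first define trees that may be infinite. We then show how to decide whether such a tree exists.

For a clause $C=p(\vec h)\leftarrow L_1,\dots,L_n$, let $\vec u$ be its head variables and $\vec v$ its other variables. With $C$ ranging over the clauses for $p$, put

$$\delta^{\mathsf t}_p(\vec x)=\bigvee_C\exists\vec v\,\Big[\exists\vec u(\vec x=\vec h)\wedge\bigwedge_j\exists\vec u(\vec x=\vec h\wedge L_j^{\mathsf t})\Big],$$

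$$\delta^{\mathsf f}_p(\vec x)=\bigwedge_C\forall\vec v\,\Big[\forall\vec u(\vec x\ne\vec h)\vee\bigvee_j\forall\vec u(\vec x\ne\vec h\vee L_j^{\mathsf f})\Big].$$

Weakening gives the formulas for the other two signs. Since $\vec x=\vec h$ determines $\vec u$, a ground instance $\delta^\epsilon_p(\vec t)$ is true in $I$ exactly when $I$ supports $p(\vec t)^\epsilon$.

A *skeleton* is a formula built from constraints and signed atoms with $\wedge,\vee,\exists,\forall$. Its free variables are its *parameters*. A *goal* $(\varphi,\eta)$ is a skeleton with ground values $\eta$ for its parameters, as in structure sharing [1].

A *claim* is a skeleton $\forall\vec y\,(\neg\chi\vee p(\vec t)^\epsilon)$ with $\chi$ a constraint. The prefix and the constraint may be absent. Given values for its parameters, the claim *asserts* those instances of $p(\vec t)^\epsilon$ that satisfy $\chi$.

**Definition 3.1 (Skeleton trees).** A *skeleton tree* is a tree of goals whose signs all lie in $\{\mathsf t,\mathsf f\}$ or all lie in $\{\bar{\mathsf t},\bar{\mathsf f}\}$. Its root is a claim, and its leaves are empty conjunctions. Every other node $(\varphi,\eta)$ is expanded by one of the following steps.

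1. **Resolve.** If $\varphi$ is a claim, replace its atom $p(\vec t)^\epsilon$ by $\delta_p^\epsilon(\vec t)$.
2. **Split.** A conjunction has a child for each conjunct, and a disjunction has a child for one disjunct. The skeleton $\forall z\,\psi$ has a child $\psi$ for each value of $z$ in $\mathcal H$, and $\exists z\,\psi$ has a child for one value.
3. **Cover.** Replace $\varphi$ by a conjunction of zero or more claims with no new parameters. For *all* parameter values, $\varphi$ must be true in the set of atoms that these claims assert.
4. **Fold.** If $\varphi=\psi\sigma$, pass to $\psi$ and give each of its parameters $z$ the value $z\sigma\eta$.
5. **Open.** If $\eta(z)=g(t_1,\dots,t_r)$, replace $z$ by $g(y_1,\dots,y_r)$, where the $y_i$ are new parameters with values $t_i$.

Other parameters keep their values as long as they occur. The tree is *successful* if, on each infinite branch, the signs of the resolved claims form an admissible sequence. It has *size at most $w$* if no skeleton has more than $w$ symbols and no branch has more than $w$ consecutive steps other than Resolve.

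Parameter values do not count towards the size. The condition in Cover is decidable by Theorem 2.1.

An *occurrence* at a node is a position in the value of a parameter. When a step copies a value or a subterm into the child, the copied occurrences *descend* from the originals. We take this relation to be reflexive and transitive. Occurrences are *new* if they come from a function symbol of $\sigma$ in Fold, or from a value chosen for a quantifier.

**Definition 3.2 (Order).** An Open step on $z$ *reads* the root occurrence of $\eta(z)$, while the root occurrences of the other parameters *wait*. A *chain* is a sequence of Open steps along one branch, each of which, after the first, reads a descendant of an occurrence that waited at the preceding one. The *order* of a tree is the supremum of the lengths of its chains.

**Definition 3.3.** A query $Q$ has *order at most $k$* if there is a $w$ with the following property: every correct $A^\epsilon$, with $A$ a ground instance of $Q$, is asserted by the root of a successful tree of size at most $w$ and order at most $k$. If this holds for some $k$, then $Q$ has the *bounded-order property*.

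**Example 3.1.** Over the signature $\{0,s\}$, consider

$$\begin{array}{ll}
\mathit{win}(X,s(Y))\leftarrow\neg \mathit{win}(X,Y).\quad & \mathit{bad}\leftarrow\neg \mathit{win}(X,Y),\neg \mathit{win}(X,s(Y)).\\
\mathit{win}(s(X),Y)\leftarrow\neg \mathit{win}(X,Z). & \mathit{ok}\leftarrow\neg \mathit{bad}.
\end{array}$$

Here $\mathit{win}(s^m(0),s^n(0))$ is true if $m$ or $n$ is odd, and false otherwise. The query $\mathit{ok}$ flounders under Global SLS-resolution. It is true, but it first appears in $T_{\omega+1}$.

Start from $\mathit{win}(z_1,z_2)^{\mathsf f}$ with values $s(s(0))$ and $0$, and apply Resolve and Split. For the first clause, opening $z_2$ reveals a clash, and Cover ends the branch. For the second, we open $z_1$ and split $\forall Z$, which gives infinitely many children. Cover turns each of them into the same skeleton $\mathit{win}(y,Z)^{\mathsf t}$.

When the second argument is read, the first waits. When the first is read, the second waits but is then discarded. So this method produces no chain longer than $2$.

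**Lemma 3.1.** *Every atom asserted by the root of a successful tree of finite size is correct.*

**Proof:** For a node $N$, let $I_N$ be the set of atoms asserted at the first Resolve nodes on the branches from $N$, where $N$ itself counts. The goal at $N$ is true in $I_N$. This follows by induction on the greatest distance to such a node or to a leaf, since skeletons are monotone in their signed atoms. In particular, every atom asserted at the root is asserted at a Resolve node.

Suppose that a Resolve node with child $N'$ asserts an incorrect $a$. Then $I_{N'}$ supports $a$, and $J(\bar a)$ supports $\bar a$. By (1), one of the next Resolve nodes asserts some $b$ with $\bar b\in J(\bar a)$. This $b$ is again incorrect. Repeating the argument gives an infinite branch. Its signs are admissible because the tree is successful, and their duals are admissible by Lemma 2.2. This is impossible. $\Box$

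The search for a successful tree is a game between two players, Prover and Refuter.

**Definition 3.4 (Register games).** A *register game* has finitely many states. Each state has finitely many registers, which hold ground terms. There are four kinds of states.

- At a *choice state*, the owner picks one of finitely many moves. A move gives the next state and fills each of its registers with a copy of a current register. A player with no move loses.
- A *building state* puts $g(y_1,\dots,y_r)$ into a new register, for a fixed symbol $g$ and fixed registers $y_i$, and goes to a fixed state. It has an owner, who has nothing to choose.
- At a *guessing state*, the owner puts any ground term into a new register, and play goes to a fixed state.
- An *opening state* $q$ reads a fixed register while the others wait. If the register holds $g(t_1,\dots,t_r)$, it is replaced by new registers holding the $t_i$, and play goes to a state $q_g$.

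Some choice states are *marked*. One *designated* player wins the infinite plays with infinitely many marks. The other player wins all other infinite plays.

The game also has a *bound* $k$. Every occurrence carries a *credit*. Initial and new occurrences have credit $k$, and copies inherit their credits. If an occurrence of credit $0$ is read, Prover loses. If one of credit $c>0$ is read, each waiting root occurrence of credit $c'$ gets credit $\min(c',c-1)$. Credits change in no other way.

This is a Büchi game, so one of the players has a winning strategy from each position. We now replace its terms by finite objects.

**Definition 3.5 (Profiles).** Questions and profiles are defined together, by induction on $c\le k$.

- A *question of level* $c\ge1$ is a tuple $(c,m,q,\tau)$. Here $m\in\{0,1\}$, $q$ is an opening state, and $\tau$ gives each waiting register of $q$ a profile of credit less than $c$.
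- A *profile of credit* $c\ge0$ consists of $c$ and a map from the questions of levels $1,\dots,c$ to the two players.

For a profile $S$ of credit $c$, let $S|d$ be its restriction to credit $\min(c,d)$. Put $S^0=S$ and $S^1(c',m,q,\tau)=S(c',1,q,\tau)$.

There are finitely many profiles. Informally, $S(c,m,q,\tau)$ names the winner if the term is later read at $q$ with credit $c$ and with waiting terms described by $\tau$. The bit $m$ tells whether a mark has been passed in the meantime.

**Definition 3.6 (Profile games).** The *profile game* of a register game has *main positions* $(q,\rho)$, where $\rho$ gives each register of $q$ a profile. Such a position is marked if $q$ is.

It also has positions $\mathit{jump}(e,g,S_1,\dots,S_r)$, where $e=(c,m,q,\tau)$ is a question. Such a position is marked if $m=1$. It leads to the state $q_g$, with profiles $\tau$ in the waiting registers and $S_1^m,\dots,S_r^m$ in the new ones.

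The moves from a main position $(q,\rho)$ are as follows, where $O$ denotes the owner of $q$.

1. *Choice.* $O$ picks a move. Each copied profile $S$ becomes $S^m$, where $m=1$ exactly when $q$ is marked.
2. *Opening $z$.* The play ends. Let $c$ be the credit of $\rho(z)$. If $c=0$, Prover loses. Otherwise the winner is $\rho(z)(c,0,q,\tau)$, where $\tau(y)=\rho(y)|(c-1)$.
3. *Building $g(y_1,\dots,y_r)$.* $O$ declares a profile $S$ of credit $k$. The opponent may *accept*, and play continues with $S$ in the new register. Or the opponent may *test* a question $e$ with $S(e)=O$, by moving to $\mathit{jump}(e,g,\rho(y_1),\dots,\rho(y_r))$.
4. *Guessing.* $O$ declares a profile $S$ of credit $k$. The opponent accepts it or moves to $\mathit{doubt}(O,S,M)$, where $M$ is the number of profiles of credit $k$.

At $\mathit{doubt}(O,S,0)$, player $O$ loses. At $\mathit{doubt}(O,S,n)$ with $n>0$, player $O$ picks a symbol $g$, of arity $r$ say, and profiles $S_1,\dots,S_r$ of credit $k$. The opponent then moves to some $\mathit{doubt}(O,S_i,n-1)$, or tests a question $e$ with $S(e)=O$ by moving to $\mathit{jump}(e,g,S_1,\dots,S_r)$. The winning conditions are otherwise unchanged.

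The profile game is finite. Its solution assigns to each ground term $t$ a profile $S_t$ of credit $k$:
$$S_{g(t_1,\dots,t_r)}(e)=\text{the winner of }\mathit{jump}(e,g,S_{t_1},\dots,S_{t_r}).$$
This equation is the transition function of a finite tree automaton that computes $t\mapsto S_t$.

**Lemma 3.2.** *The winner of a register game from a state $q$ with initial values $\eta$ is the winner of its profile game from $(q,\ y\mapsto S_{\eta(y)})$.*

**Proof:** We first treat a starting state with no registers. Let $X$ be the winner of the register game, and fix the tree of plays that follow a winning strategy for $X$. We use this tree to win the profile game for $X$.

Let $v$ be a node of the tree and $o$ an occurrence at $v$. We define two notions by induction on the credit of $o$.

- The pair $(v,o)$ *requires* the question $(c,m,q,\tau)$ if there is a node $v'$, equal to or below $v$, with the following properties. Its state is $q$, and it reads a descendant of $o$ of credit $c\ge1$. The bit $m$ tells whether the path $[v,v')$ contains a mark. Each $\tau(y)$ fits the root occurrence of $y$ at the child of $v'$. We call that child a *witness*.
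- A profile $S$ *fits* $(v,o)$ if it has the credit of $o$ and $S(e)=X$ for every required $e$.

The induction is proper, because the waiting roots have credit less than $c$ at a witness. The *exact* profile of $(v,o)$ is the fitting profile that has value $X$ only on required questions. We need two facts.

**(A)** Let $S$ fit $(v,o)$, and let $o'$ at $v'$ be a descendant of $o$ of credit $d$. Let $m$ tell whether $[v,v')$ contains a mark. Then $S^m|d$ fits $(v',o')$.

Indeed, if $(v',o')$ requires $(c,m',q,\tau)$, then $(v,o)$ requires $(c,\max(m,m'),q,\tau)$.

**(B)** Let $o$ have symbol $g$ and arguments $o_1,\dots,o_r$, and let each $S_i$ fit $(v,o_i)$. Suppose $(v,o)$ requires $e$, with witness $v''$. Then $\mathit{jump}(e,g,S_1,\dots,S_r)$ leads to the state of $v''$, with profiles that fit all root occurrences at $v''$. The jump is marked exactly when $[v,v'')$ contains a mark.

The statements about the waiting registers and the mark hold by definition. For the new registers, use (A). The copies of the $o_i$ inside the copies of $o$ were never roots before $v''$, so their credits have not changed.

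At each main position $(q,\rho)$, player $X$ keeps a node $v$ with state $q$ such that $\rho$ fits all root occurrences at $v$. There are five cases.

*Choice.* $X$ follows the strategy or records the opponent's move. The invariant is kept by (A).

*Opening $z$.* If the credit is $0$, Prover loses at $v$. Hence $X$ is Refuter and also wins the profile game. Otherwise, by (A), the restricted profiles $\tau$ fit the waiting roots at the child of $v$. So the root of $z$ requires $(c,0,q,\tau)$, and $X$ wins.

*Building.* Let $v_1$ be the child of $v$ and $o$ the new root. By (A), the profiles $\rho(y_i)$ fit the arguments of $o$. If $X$ is the owner, $X$ declares the exact profile of $(v_1,o)$. Acceptance keeps the invariant at $v_1$. A test concerns a required question, so (B) keeps the invariant at a witness. If the opponent declares $S$, then $X$ accepts when $S$ fits. Otherwise $X$ tests a required $e$ with $S(e)\ne X$, and (B) applies.

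*Guessing, owned by $X$.* The strategy picks a term and reaches a node $v_1$. Player $X$ declares the exact profile of its root. Whenever a profile $S$ is doubted, $X$ takes a subterm occurrence of least height among those of this term whose exact profile at $v_1$ is $S$. Then $X$ plays its symbol and the exact profiles of its arguments. These least heights fall strictly from one doubt to the next. So the doubted profiles are distinct, and the counter never reaches $0$. Any test is handled by (B).

*Guessing, owned by the opponent.* Now $v$ has a child $v_t$ for every ground term $t$. For a position $u$, call $(S,u)$ *bad* if for every ground term $t$ there is a term $t^*$, with $t$ at position $u$, such that $S$ does not fit $(v_{t^*},u)$.

If the declared profile $S$ fits the new root at some $v_t$, then $X$ accepts and keeps $v_t$. Otherwise $S$ is bad at the root position, and $X$ doubts it. Suppose that $(S,u)$ is bad and the opponent plays $g,S_1,\dots,S_r$. If some $(S_i,ui)$ is bad, $X$ doubts $S_i$. If none is, then for each $i$ there is a $t_i$ such that $S_i$ fits $(v_{t^*},ui)$ for every $t^*$ with $t_i$ at $ui$. Apply the badness of $(S,u)$ to $g(t_1,\dots,t_r)$. This gives a $t^*$ for which all the $S_i$ fit but $S$ does not. Player $X$ tests a required $e$ with $S(e)\ne X$, and (B) applies. If the counter runs out first, the opponent loses.

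Thus $X$ wins every finite play. An infinite play has infinitely many main positions, and the nodes kept by $X$ descend strictly along one branch of the strategy tree. By (B), the play has infinitely many marks exactly when this branch does. So $X$ wins it as well.

Finally, let $q$ and $\eta$ be arbitrary, and let $X$ win the profile game from $(q,\ y\mapsto S_{\eta(y)})$. Add unmarked states, owned by $X$, that start with no registers, build the values $\eta$ bottom-up, and move to $q$. No opening state is added, so the profiles are unchanged. In the new profile game $X$ wins by declaring $S_t$ for each term $t$ built, since every test then leads to a jump that $X$ wins. By the first part, $X$ wins the register game from the new start, and hence from $(q,\eta)$. $\Box$

A profile game can be solved by loop cutting and answer iteration. Let $D$ be the designated player. We keep two tables, a set $V$ of assumed positions and a set $V'$ of derived positions.

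A *pass* visits all positions depth-first. A position met again in the same pass is not expanded, which cuts every loop. On leaving a position $x$, the pass adds $x$ to $V'$ if $D$ can force the next position into $V$ (when $x$ is marked) or into $V'$ (when it is not). A final position counts as a position at which its loser has no move.

Initially $V$ contains all positions. Starting from $V'=\emptyset$, we repeat passes until $V'$ is stable. If $V'\ne V$, we set $V=V'$ and start again. This computes the standard nested fixpoint for a Büchi game, so the final $V$ is the winning region of $D$. The computation uses one stack, suspends no branch, and takes time polynomial in the size of the profile game.

**Lemma 3.3.** *Given $P$, $w$, $k$, a predicate $p$ and a sign $\epsilon$, one can compute a regular formula $W^\epsilon_{w,k}(\vec x)$ that holds of $\vec t$ exactly when $p(\vec t)^\epsilon$ is asserted by the root of a successful tree of size at most $w$ and order at most $k$.*

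**Proof:** We build a register game with bound $k$ for each of the two pairs of signs. Its principal states are pairs $(\varphi,i)$. Here $\varphi$ is a skeleton with at most $w$ symbols, taken up to renaming, and $i\le w$ counts the steps since the last Resolve. The registers are the parameters of $\varphi$.

At an empty conjunction Refuter loses. Elsewhere Prover picks a step, which must be Resolve if $i=w$. The steps are carried out as follows.

- Resolve and Cover are single moves. Resolving a claim signed $\mathsf t$ or $\bar{\mathsf t}$ passes through a marked state.
- Split uses a choice or guessing state. Refuter owns it for $\wedge,\forall$, and Prover for $\vee,\exists$.
- Fold uses building states followed by a copying move.
- Open uses an opening state.

Prover loses if a skeleton becomes too large. Refuter is designated for $\{\mathsf t,\mathsf f\}$, and Prover for $\{\bar{\mathsf t},\bar{\mathsf f}\}$.

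By induction along a play, the credit of an occurrence is $k-\ell$. Here $\ell$ is the greatest length of a chain at whose last step an ancestor of the occurrence waited, or $0$ if there is none. So credit $0$ is read exactly when a chain of length $k+1$ is completed. Hence Prover wins from $((\gamma,0),\eta)$, for a claim $\gamma$, exactly when $(\gamma,\eta)$ is the root of a tree of the required kind.

By Lemma 3.2, we may take for $W^\epsilon_{w,k}$ the disjunction of the formulas
$$\exists\vec z\,\exists\vec y\,\Big(\bigwedge_i S_{z_i}=\rho(z_i)\ \wedge\ \chi\ \wedge\ \vec x=\vec t\Big).$$
There is one for each claim $\gamma=\forall\vec y(\neg\chi\vee p(\vec t)^\epsilon)$, with parameters $\vec z$, and each position $((\gamma,0),\rho)$ that Prover wins. Each condition $S_{z_i}=\rho(z_i)$ is recognized by a tree automaton. $\Box$

**Definition 3.7 (PT-resolution).** A query $Q=p(\vec t)$ is evaluated by calling $PT(P,Q,1)$.

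> **function** $PT(P,Q,n)$
>
> 1. Solve the two profile games for $w=k=n$, and form $W^\epsilon=W^\epsilon_{n,n}(\vec t)$ for the four signs.
> 2. **If** the universal closure of $(W^{\mathsf t}\vee W^{\bar{\mathsf t}})\wedge(W^{\mathsf f}\vee W^{\bar{\mathsf f}})$ is true, **return** $(W^{\mathsf t},W^{\mathsf f})$.
> 3. Otherwise **return** $PT(P,Q,n+1)$.

**Theorem 3.4.** *Let $P$ be any program and $Q$ any query, floundering or not.*

1. *In every round, if a ground instance $A$ of $Q$ satisfies $W^\epsilon$, then $A^\epsilon$ is correct.*
2. *PT-resolution terminates if and only if $Q$ has the bounded-order property.*
3. *On termination, $W^{\mathsf t}$ and $W^{\mathsf f}$ define exactly the true and the false ground instances of $Q$ in $WF(P)$. All other instances are undefined.*

**Proof:** Part 1 follows from Lemmas 3.1 and 3.3. Each round is finite by Lemma 3.3 and Theorem 2.1. Exactly one of two dual signed atoms is correct. So, by part 1, the test in round $n$ succeeds exactly when every correct signed instance of $Q$ satisfies the corresponding $W^\epsilon$. This gives part 3. By Lemma 3.3 it is also the condition of Definition 3.3 with $w=k=n$. That condition is preserved when $w$ and $k$ increase, which gives part 2. $\Box$

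Together with Theorem 2.1, this answers the questions that Global SLS-resolution addresses.

**Corollary 3.5.** *For queries $Q$ with the bounded-order property, it is decidable whether $WF(P)\models\exists(Q)$, whether $WF(P)\models\neg\exists(Q)$, and, given $\theta$, whether $WF(P)\models\forall(Q\theta)$.*

## 4 Queries of Bounded Order

We first show that finite tabling lies at order $0$. Write $[A]$ for the set of ground instances of an atom $A$, and $[K]$ for the union of these sets over $A\in K$.

**Definition 4.1.** A *table system* is a finite set of atoms, its *calls*, with a finite set $\mathit{ans}(A)$ of instances of each call $A$. Let $K$ be a finite set of atoms. A call $A$ is *settled* if $A\in K\cap \mathit{ans}(A)$.

The system is *closed under $K$* if, for each unsettled call $A$, every clause whose head unifies with $A$ has a tree of the following form. The root is the clause with the mgu applied. At each node, some body literal that has not been *passed* is selected.

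- A positive literal must be an instance of a call $A'$. There is one child for each renamed answer in $\mathit{ans}(A')$ that unifies with it. In the child, the mgu is applied and the literal is passed.
- A negative literal $\neg B$ must be ground. If $B\in[K]$, there is no child. Otherwise there is one child, in which the literal is passed.

A node with all literals passed is *finished*. Its head must be a variant of a member of $\mathit{ans}(A)$.

**Definition 4.2.** *Established* and *refuted* atoms are defined by simultaneous induction.

- The head of a clause instance is established if its positive body atoms are established and its negated atoms are ground and refuted.
- A ground atom is refuted if it lies in $[A]\setminus[\mathit{ans}(A)]$, for a call $A$ of a system closed under established atoms.

A query $Q$ is *finitely tabled* if there is a system, closed under established atoms, in which $Q$ and the atoms of all passed negative literals are instances of calls.

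**Lemma 4.1.** *If an SLG evaluation of $Q$, with or without subgoal abstraction, ends in finitely many steps without floundering, then $Q$ is finitely tabled.*

**Proof:** We use these properties of the operations of [3, 16].

(a) A subgoal is completed either because it is its own unconditional answer, or after all its work is done. In the second case it has been resolved with all clauses. Each selected negative literal has been removed, failed or delayed. Each selected positive literal has been resolved with all surviving answers of a table completed no later.

(b) A selected or delayed $\neg B$ fails only if an unconditional answer covers $B$. It is removed only if a completed table covering $B$ has no surviving answer covering $B$.

(c) A delayed positive literal is removed only when its answer becomes unconditional. An answer is deleted only if one of its delayed negative literals fails, or one of its delayed positive literals refers to an answer of a completed table that has no surviving non-circular derivation.

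At any moment, let $K$ be the set of unconditional answers, and take the completed subgoals as calls. Put $\mathit{ans}(A)=\{A\}$ for calls in $K$. For the other calls, generate $\mathit{ans}(A)$ inductively from those branches of their trees that use only answers already generated and pass no $\neg B$ with $B\in[K]$. By (b), (c) and induction, none of the answers so generated has been deleted. By (a), the system is closed under $K$.

Now use induction on time. By (b) and the system just constructed, the atom of each removed negative literal is refuted. Instances of established atoms are established, so by (c) each new unconditional answer is established. At the end all subgoals are completed, and the last system shows that $Q$ is finitely tabled. $\Box$

**Theorem 4.2.** *Every finitely tabled query has order $0$. So does every query to a function-free program.*

**Proof:** A *network* is a finite directed graph labelled by parameter-free claims over one of the two pairs of signs, with two properties. The atoms asserted at a vertex are supported by those asserted at its successors, and every infinite path has admissible signs. Call the labels of a network *certified*.

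Unfolding a network by Resolve, Cover and Split gives successful trees of bounded size with no Open step. Also, weakening turns a network into a network. It therefore suffices to assert all correct signed instances of $Q$ by finitely many certified claims. We identify a claim with its sign and the set of atoms it asserts. All sets used below are definable by constraints.

Given a system closed under $K$, form a finite propositional program $R$. Its atoms are the pairs $(A,a)$ with $a\in \mathit{ans}(A)$. A settled call gives the fact $(A,A)$. A finished node for $A$ with head $a$ gives a clause with head $(A,a)$. Its positive body consists of the pairs used on the branch. Its negative body consists of all $\neg(A',a')$ such that $[a']$ contains a negated atom of the node.

For a set $E$ of pairs, put
$$[A,E]=\bigcup_{(A,a)\in E}[a],\qquad \langle A,E\rangle=[A]\setminus[A,E].$$
Let $\Gamma_R$ be the operator $\Gamma$ of $R$. We have two facts.

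**(F1)** Let $(A,a)\in\Gamma_R(E)$ with $A$ unsettled. Then each member of $[a]$ heads a ground clause of $P$ of the following kind. Each positive body atom lies in $[a']$ for a pair $(A',a')$ of smaller height in $\Gamma_R(E)$, and no negated atom lies in any $[A',E]$.

To see this, instantiate the finished node used last in a lowest proof of $(A,a)$.

**(F2)** Every ground clause of $P$ with head in $\langle A,\Gamma_R(E)\rangle$ has a positive body atom in some $\langle A',\Gamma_R(E)\rangle$, or a negated atom in $[K]$ or in some $[A',E]$.

Suppose not. The call $A$ is unsettled, since otherwise the set is empty. The ground clause is an instance of the root of one of its trees. Descend that tree, keeping the clause an instance of the current node. At a positive literal we can choose an answer whose pair is in $\Gamma_R(E)$, and every negative literal is passed. We reach a finished node whose clause in $R$ is not deleted by $E$. Thus the head lies in $[A,\Gamma_R(E)]$, a contradiction.

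We next show, by induction on Definition 4.2, that $[A]^{\mathsf t}$ is certified for every established $A$, and that each refuted atom is covered by a certified $\mathsf f$-claim. For an established atom, add one vertex above the networks for its body. For a refuted atom, use (F2) with $E=\emptyset$. The claims $\langle A,\Gamma_R(\emptyset)\rangle^{\mathsf f}$, joined to each other and to the networks for $K$, form a network that covers it.

Now take the system that makes $Q$ finitely tabled. Let $T_i,U_i$ be the alternating sequence of $R$, with $T_{n+1}=T_n$. For each $i\le n$, take the following vertices:

- $\langle A,U_i\rangle^{\mathsf f}$ for each call $A$, with rank $(i,0)$;
- $[a]^{\mathsf t}$ for each $(A,a)$ of height $h$ in $\Gamma_R(U_i)$, with rank $(i,h)$.

The $\mathsf t$-claims of settled calls are already certified. By (F1), every other $\mathsf t$-claim is supported by claims of smaller rank. Here we use that passed negated atoms are instances of calls. By (F2), each $\mathsf f$-claim is supported by claims of no greater rank and by the networks for $K$. So these claims are certified.

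For the other signs, take $[a]^{\bar{\mathsf f}}$ for $(A,a)\in U_n$, and $\langle A,T_n\rangle^{\bar{\mathsf t}}$ for all calls. The weakened networks for $K$ handle the settled calls. By (F1) with $E=T_n$, every other $\bar{\mathsf f}$-claim is supported by $\bar{\mathsf f}$-claims of smaller height and by $\bar{\mathsf t}$-claims. By (F2) with $E=U_n$, the $\bar{\mathsf t}$-claims are supported by all these claims together. No infinite path ends in a run of $\bar{\mathsf f}$, so these claims are certified too.

For every instance of a call, the certified claims assert one sign from each dual pair. By Lemma 3.1 these are its correct signs. This proves the first statement.

If $P$ is function-free, consider the permutations of $\mathcal H$ that fix the constants of $P$. They have finitely many orbits on signed atoms, each definable by a constraint. They preserve correctness and the ranks and heights of Lemma 2.2. Hence $J(a)$ is a union of orbits and depends only on the orbit of $a$. The orbits of correct signed atoms therefore form networks. $\Box$

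For a finitely tabled query, the proof shows that the true instances are the instances of finitely many atoms. This fails for $\mathit{win}(0,Y)$ in Example 3.1. We now give a condition that covers such queries and refers only to ground clauses.

A *dependency path* is a sequence $A_0,A_1,\dots$ that starts at a ground instance of $Q$. Each $A_{i+1}$ is the atom of a positive or negative body literal in a ground instance of a clause with head $A_i$. The clause and the literal are part of the path.

Matching the clause head against $A_i$ *reads* the subterm occurrences of $A_i$ that face function symbols of the head, one at a time from left to right. While one is read, the other maximal unread occurrences *wait*. An occurrence inside the value of a head variable has a descendant in $A_{i+1}$ for each use of that variable in the literal. A path may end with an unsuccessful match, in which reading stops at the first clash of symbols, if there is one. Chains of readings are defined as in Definition 3.2.

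**Definition 4.3.** Call a term *large* if it has more than $d$ symbols, and *small* otherwise. A query has the *$(d,k)$-chain property* if its dependency paths satisfy two conditions.

- **(C1)** If an atom on a path has no clash with a clause head, then for each head variable at most one of its positions faces a large term.
- **(C2)** No chain of readings of large terms is longer than $k$.

Linear heads always satisfy (C1). Neither condition distinguishes positive from negative literals. Every query in Example 3.1 has the $(0,2)$-chain property.

**Theorem 4.3.** *Let $r\ge1$ bound the arities of the function symbols. A query with the $(d,k)$-chain property has order at most $k+(r+1)d$. Hence PT-resolution terminates on it and is sound and complete for it.*

**Proof:** We build a tree for each correct signed instance of the query. Each Resolve node will carry a skeleton $p(u_1,\dots,u_n)^\epsilon$, where each $u_i$ is a small ground term or a separate parameter with a large value. The goal will denote a correct signed atom $a$ whose atom ends a dependency path. The root is chosen in this form.

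Whenever parameters with small values appear below, we at once open them until their values are written out. We call this a *batch*. It takes at most $rd$ steps. From a Resolve node, proceed as follows.

1. Apply Resolve and split over the clauses. If $\epsilon\in\{\mathsf t,\bar{\mathsf f}\}$, choose a clause with a ground instance that shows that $J(a)$ supports $a$.
2. Match the head from left to right, opening a parameter whenever it faces a function symbol.
3. Suppose the match fails, which can happen only for $\epsilon\in\{\mathsf f,\bar{\mathsf t}\}$. Either a clash is visible in the skeleton, or a head variable faces two different terms. In the second case one of them is small by (C1). Then at most $d$ *final* Open steps, without batches, make a difference visible. The head now fails to match for all parameter values, so Cover with no claims ends the branch.
4. Suppose the match succeeds. By (C1), repeated head variables have small values. So the argument tuple in the skeleton is $\vec h\sigma$ for a substitution $\sigma$. Split the quantifiers on $\vec v$ and then the bracket. For $\mathsf t$ and $\bar{\mathsf f}$, use the values from step 1. For $\mathsf f$ and $\bar{\mathsf t}$, choose a literal whose signed atom is in $J(a)$.
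5. Cover closes the conjunct $\exists\vec u(\vec x=\vec h)$. It replaces each formula for a literal $L_j$ by the single signed atom for $L_j\sigma$. Fold the large arguments of that atom into separate parameters. Its small arguments are already ground.

This restores the required form, with a signed atom from $J(a)$. The tree is successful by Lemma 2.2. Its size is bounded in terms of $P$, $d$ and $r$.

Consider a chain in the tree. Apart from the final steps, a parameter with a small value waits only in its own batch and is consumed there. So a batch step can be preceded in a chain only by steps of the same batch. The chain therefore consists of at most $rd$ batch steps, then matching steps, then at most $d$ final steps.

At a matching step, the parameters are exactly the large maximal unread occurrences of the current atom. Steps 4 and 5 copy large occurrences just as the dependency path does. So the matching steps form a chain of readings of large terms, and by (C2) there are at most $k$ of them. $\Box$

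Neither condition can be dropped. Without (C2), positive programs with linear heads simulate two-counter machines. Without (C1), take an instance $(u_i,v_i)_i$ of Post's correspondence problem, write words as nested unary symbols, and use the clauses
$$q\leftarrow g(W,u_i(e),v_i(e)).\qquad g(c_i(W),X,Y)\leftarrow g(W,u_i(X),v_i(Y)).\qquad g(e,X,X).$$
Only first arguments are read, so (C2) holds with $d=0$ and $k=1$. Yet $q$ is true exactly when the instance has a solution.

**Theorem 4.4.** *Fix $k\ge1$. For programs with linear heads and ground queries promised to have the $(0,k)$-chain property, the truth value is computable in $k$-fold exponential time. Deciding truth is $k$-EXPTIME-hard, even for positive programs.*

**Proof:** For $d=0$, the trees of Theorem 4.3 have order at most $k$. Each of their skeletons is determined by a sign, a predicate or clause, the stage reached in steps 1–5, and possibly one clashing symbol. So there are polynomially many skeletons, each of polynomial size. The uses of Cover follow syntactically from a clash or a match.

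Keep only these skeletons and steps in the games of Lemma 3.3, leaving the choices of clauses, values and literals to the players. By Lemma 3.1 and Theorem 4.3, Prover wins from a signed query exactly when it is correct.

These register games have polynomial size. There are exponentially many profiles of credit $1$, and each further credit adds one exponential. So the profile games can be built and solved in $k$-fold exponential time. The automata then compute the profiles of the query's arguments, and Lemma 3.2 gives the truth value.

For hardness, we use the fact that reachability games on level-$k$ pushdown systems are $k$-EXPTIME-hard [2, 7], and the encoding of stores from [4]. A store is a tuple $(a,u_1,\dots,u_k)$, where $a$ is the top symbol and $u_j$ is the rest of the topmost level-$j$ store. The term $u_j$ has *sort* $j$. It is the constant $e_j$ if that rest is empty, and otherwise has the form $c_{j,b}(u_1',\dots,u_j')$.

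For a transition $\pi$ from state $q$ and top symbol $a$ to state $q'$, we use the following clauses. They push a symbol $b$, push at level $j$, and pop at level $j$, respectively. The last is included for every $b$.

$$\begin{aligned}
&m_\pi(\vec X)\leftarrow w_{q',b}(c_{1,a}(X_1),X_2,\dots,X_k).\\
&m_\pi(\vec X)\leftarrow w_{q',a}(X_1,\dots,X_{j-1},c_{j,a}(X_1,\dots,X_j),X_{j+1},\dots,X_k).\\
&m_\pi(X_1,\dots,X_{j-1},c_{j,b}(Y_1,\dots,Y_j),X_{j+1},\dots,X_k)\leftarrow w_{q',b}(Y_1,\dots,Y_j,X_{j+1},\dots,X_k).
\end{aligned}$$

A transition that leaves the store unchanged gives $m_\pi(\vec X)\leftarrow w_{q',a}(\vec X)$.

If $q$ is a target, $w_{q,a}(\vec X)$ is a fact. If $q$ belongs to the reaching player, we add $w_{q,a}(\vec X)\leftarrow m_\pi(\vec X)$ for each $\pi$. Otherwise we add one clause with all the $m_\pi(\vec X)$ in its body. In this last case, each pop at level $j$ also gets a fact for $m_\pi$ with $e_j$ in place $j$, since the opponent cannot make that move. The least model consists, on encoded stores, of the winning configurations.

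All heads are linear, and only pops read a term. When a term of sort $j$ is read, the waiting terms of smaller sort are discarded, and the remaining ones have greater sort. So sorts increase strictly along a chain, and no chain is longer than $k$. $\Box$

**Corollary 4.5.** *Suppose every predicate has arity at most one, and every head argument is a variable or a term $g(X_1,\dots,X_r)$ with distinct variables. Bodies may be arbitrary. Then the terms for which a unary predicate is true, false or undefined form regular tree languages, and automata for them can be computed in exponential time.*

**Proof:** The heads are linear and no occurrence ever waits, so every query has the $(0,1)$-chain property. In the games of Theorem 4.4, the truth value of $p(t)$ depends only on the profiles of $t$ in the two games. The product of the two automata computes these profiles. $\Box$

## 5 Related Work

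Earlier work falls into two groups: procedures for the well-founded semantics, and decision methods for infinite-state games.

In the first group, SLG-resolution [3], SLT-resolution [20] and SLTNF-resolution [19] assume bounded term size and no floundering. Riguzzi and Swift [16] add subgoal abstraction to SLG-resolution. Liu, Adams and Chen [14] add constructive negation and prove termination for function-free programs. By Theorem 4.2, the finite non-floundering evaluations of [3, 16] and the function-free programs all lie at order $0$. Example 3.1 belongs to neither class. Radial restraint [10] obtains termination by making large answers undefined, so it approximates the model, whereas PT-resolution returns exact values.

Riguzzi and Swift relate termination to finiteness of the well-founded model. We have compared with the evaluations that do terminate, because having finitely many non-false atoms is not enough for any algorithm. To see this, take the machine version of Example 2.1. Replace $\neg v$ by $\neg r$ in the clause for $p(a)$, and unfold $\mathit{step}$ and $\mathit{halt}$ away. If the machine runs forever, $r$ is true and all $p$-atoms are false. If it halts, $r$ and finitely many $p$-atoms are undefined. In both cases only finitely many atoms are not false.

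Some syntactic classes with infinite models are known to be decidable. The positive programs of Corollary 4.5 are a standard form of the class $\mathcal H_1$ [15, 9], whose least models are regular. The corollary extends this to unrestricted well-founded negation. Haykazyan [11] treats monadic programs under Clark's completion. Hernich et al. [12] decide the well-founded semantics of guarded existential rules. We do not claim that their class has bounded order.

In the second group, the method of declaring and testing a summary is due to Walukiewicz [23]. Nested summaries appear in the type system of Kobayashi and Ong [13] and in the residuals of Salvati and Walukiewicz [18]. The building case of Lemma 3.2 follows their argument.

The closest model is that of ordered tree-pushdown systems, by Clemente, Parys, Salvati and Walukiewicz [4]. There each symbol has a fixed order, and reading a subtree discards the neighbouring subtrees of no greater order. They prove that backward reachability preserves regularity, that reachability at order $k$ is $k$-EXPTIME-complete, and that parity games are decidable. Our notion of order is a dynamic version of theirs, and our lower bound uses their encoding.

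Our setting needs three further features. Orders belong to occurrences in a computation and are not declared in advance. Both players may choose arbitrary ground terms, which handles non-ground negation. Finally, Cover brings in unification and disequality, which lets the same procedure include non-ground tabling with non-linear heads.

## 6 Conclusions and Further Work

Neither bounded term size nor the absence of floundering is needed for terminating evaluation under the well-founded semantics. PT-resolution is sound for all programs, and it terminates with complete answers exactly on the queries of bounded order. Finite SLG evaluations lie at order $0$. Higher orders admit infinite answer sets and transfinite recursion through negation. For linear heads, each further unit of chain length costs one exponential in the worst case.

The general procedure enumerates skeletons and profiles, and the time bound of Theorem 4.4 is proved only for the restricted games used there. A practical version would have to generate both on demand. It also remains open whether (C1) can be relaxed enough to cover guarded existential rules.

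## References

1. R. S. Boyer and J S. Moore. The sharing of structure in theorem-proving programs. *Machine Intelligence* 7, 1972.
2. T. Cachat and I. Walukiewicz. The complexity of games on higher order pushdown automata. arXiv:0705.0262, 2007.
3. W. Chen and D. S. Warren. Tabled evaluation with delaying for general logic programs. *J. ACM* 43(1), 1996.
4. L. Clemente, P. Parys, S. Salvati and I. Walukiewicz. Ordered tree-pushdown systems. *FSTTCS*, 2015. arXiv:1510.03278.
5. H. Comon and C. Delor. Equational formulae with membership constraints. *Information and Computation* 112(2), 1994.
6. M. Denecker and D. De Schreye. Justification semantics: a unifying framework for the semantics of logic programs. *LPNMR*, 1993.
7. J. Engelfriet. Iterated stack automata and complexity classes. *Information and Computation* 95(1), 1991.
8. C. Galanaki, P. Rondogiannis and W. W. Wadge. An infinite-game semantics for well-founded negation in logic programming. *Annals of Pure and Applied Logic* 151, 2008.
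9. J. Goubault-Larrecq. Deciding $\mathcal H_1$ by resolution. *Information Processing Letters* 95(3), 2005.
10. B. Grosof and T. Swift. Radial restraint: a semantically clean approach to bounded rationality for logic programs. *AAAI*, 2013.
11. L. Haykazyan. Decidability of the Clark's completion semantics for monadic programs and queries. arXiv:1410.6505, 2014.
12. A. Hernich, C. Kupke, T. Lukasiewicz and G. Gottlob. Well-founded semantics for extended Datalog and ontological reasoning. *PODS*, 2013.
13. N. Kobayashi and C.-H. L. Ong. A type system equivalent to the modal mu-calculus model checking of higher-order recursion schemes. *LICS*, 2009.
14. J. Y. Liu, L. Adams and W. Chen. Constructive negation under the well-founded semantics. *J. Logic Programming* 38(3), 1999.
15. F. Nielson, H. R. Nielson and H. Seidl. Normalizable Horn clauses, strongly recognizable relations, and Spi. *SAS*, 2002.
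16. F. Riguzzi and T. Swift. Terminating evaluation of logic programs with finite three-valued models. *ACM Trans. Computational Logic* 15(4), 2014.
17. K. A. Ross. A procedural semantics for well-founded negation in logic programs. *J. Logic Programming* 13(1), 1992.
18. S. Salvati and I. Walukiewicz. Krivine machines and higher-order schemes. *Information and Computation* 239, 2014.
19. Y.-D. Shen, J.-H. You and L.-Y. Yuan. Enhancing Global SLS-resolution with loop cutting and tabling mechanisms. arXiv:cs/0507035, 2005.
20. Y.-D. Shen, L.-Y. Yuan and J.-H. You. SLT-resolution for the well-founded semantics. *J. Automated Reasoning* 28(1), 2002. arXiv:cs/0002016.
21. A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Computer and System Sciences* 47(1), 1993.
22. A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *J. ACM* 38(3), 1991.
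23. I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164(2), 2001.
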